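\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\algname}{{\sf ADLOG}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Preconditioning cannot replace momentum: a sharp $\eps^{-5}$
complexity\\ bound for adaptive first-order methods in the geometry of Muon}
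\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonconvex problems that are smooth in the spectral norm and have gradient
noise of bounded covariance, Muon finds an $\eps$-critical point with
$\calO(\eps^{-4})$ samples, independently of the dimension, if its momentum
parameter tends to one with $\eps$. It is shown that second-moment
preconditioning cannot take the place of this long momentum. A lower bound of
order $\eps^{-5}$, up to logarithms, is proved for a class of deterministic
methods that may use past gradient magnitudes arbitrarily, but remember signs
only briefly. The class contains momentum-free AdaNorm and adaptive Muon, with
exact or approximate normalization, as well as diagonal AdaGrad, Adam and
Shampoo with fixed momentum. The exponent is sharp: given approximate bounds on
the noise covariance, a new momentum-free method attains it with one sample per
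iteration and only polylogarithmic dependence on the dimension. Both results
also hold in the maximum norm.
\end{abstract}

{\small\textbf{Keywords:} nonconvex stochastic optimization, evaluation
complexity, lower bounds, momentum, AdaGrad, Shampoo, Muon.}

\section{Introduction}

Let $f$ be a smooth, possibly nonconvex function of a matrix. We seek an
approximate first-order critical point of the problem
\begin{equation}\label{problem}
\min_{X\in\R^{n\times n}} f(X)
\end{equation}
when each iteration provides one unbiased sample $\tG$ of the gradient
$G(X)=\nabla f(X)$. Steps are measured in the spectral norm and gradients in the
nuclear norm. This is the geometry of Muon \cite{Muon}. On diagonal matrices it
reduces to the $\ell_\infty/\ell_1$ geometry of sign descent.

Methods for this problem keep two kinds of memory. The preconditioners of
AdaGrad \cite{DHS}, RMSProp \cite{TH} and Shampoo \cite{GKS} record how large
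past gradients were, while momentum records where they pointed. Gratton and
Toint \cite{GT} recently unified the analysis of several preconditioned methods,
including an adaptive Muon, with momentum parameters bounded away from one.
Their rates require the variance to decay, and they point out that momentum-free
Muon may stall if it is merely bounded (see \cite{KRSJ} for the same phenomenon
in sign descent). They ask what can be said about RMSProp, Shampoo and
approximate normalization, and whether new or iteration-dependent
preconditioners offer an advantage. These questions have a common core:
\emph{under bounded variance, what is the best complexity that preconditioning
and normalization can deliver without long momentum?}

In the Euclidean geometry nothing is lost, since plain stochastic gradient
descent has the optimal order $\eps^{-4}$ \cite{GL,ACDFSW}. Momentum-free
adaptive methods reach this order in other geometries too, but under a stronger
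``adaptive'' smoothness condition, whose constant may exceed the usual one by a
factor of the dimension \cite{XWWL}. Under ordinary smoothness, the best
dimension-free guarantee is
\begin{equation}\label{muonrate}
\calO\big(L\Delta\sigma^2\eps^{-4}\big)
\end{equation}
samples for small $\eps$, where $L$, $\Delta$ and $\sigma$ measure smoothness,
initial gap and noise. It is achieved by Muon with a momentum parameter $\mu$
such that $1-\mu$ is of order $\eps^2/\sigma^2$ \cite{TYZZ} (see also
\cite{CM,XWWL}). The lower bounds that we know concern either a particular
algorithm \cite{DS,TYZZ} or all algorithms at once \cite{ACDFSW,HPS}. Neither
kind tells whether a better preconditioner could make momentum unnecessary.

We answer this question. Our contributions are as follows.
\begin{enumerate}
\item We introduce the \emph{sign memory} $m$ of a method, and prove
(Theorem~\ref{th:lower}) that every method with $m\le\sigma/\eps$ needs, up to
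logarithmic factors, at least
\[
\frac{L\Delta\sigma^2}{\eps^4}\,
\min\left[\frac{\sigma}{\eps\sqrt m},\frac{\sigma^2}{\eps^2m^2}\right]
\]
samples on some problem of polynomial dimension. For fixed $m$ this is of order
$L\Delta\sigma^3\eps^{-5}$. The step rule may be nonlinear and discontinuous,
may change at each iteration, and may be tuned with knowledge of all problem
constants. To our knowledge, this is the first polynomial separation, in smooth
nonconvex stochastic optimization, between momentum and a class that allows
arbitrary use of past gradient magnitudes.
\item We propose a method, \algname, that stores second-moment information only
and needs order $L\Delta\sigma^3\eps^{-5}$ samples, up to logarithmic factors,
on general matrix problems (Theorem~\ref{th:upper}). Bounded variance can
therefore be handled in Muon's geometry without momentum, growing batches or
polynomial dimension factors, and the price is exactly one factor $\sigma/\eps$.
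\end{enumerate}

Section~\ref{sec:class} describes the problems and methods under study. The
lower bound is proved in Section~\ref{sec:lower} and the upper bound in
Section~\ref{sec:upper}. Section~\ref{sec:appl} applies the former to familiar
algorithms, and Section~\ref{sec:concl} lists what remains open.

\medskip\noindent
\textbf{Notations:} For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral
and nuclear norms, $\ip{A,B}=\tr(A^TB)$, and $\preceq$ is the L\"owner order.
Scalar functions act on a symmetric matrix through its eigenvalues, so that
$|A|=(A^2)^{1/2}$. We set $\sign(0)=0$. The $i$-th component of a vector $x$ is
$[x]_i$. We write $G_k=G(X_k)$, and $\E_k$ for the expectation conditioned on
everything that precedes the draw of $\tG_k$.

\section{Problem class and algorithm's memory}\label{sec:class}

\subsection{The problems}

\begin{assumption}[Boundedness]\label{as:gap}
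$f(X_0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$f$ is differentiable and $\|G(X)-G(Y)\|_*\le L\|X-Y\|$ for all $X,Y$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
There are $\Sigma_1,\Sigma_2\succeq0$, each of trace at most $\sigma$, such that
the noise $\Xi_k=\tG_k-G_k$ satisfies, for all $k$,
\begin{equation}\label{cov}
\E_k[\Xi_k]=0,\qquad \E_k[\Xi_k\Xi_k^T]\preceq\Sigma_1^2,\qquad
\E_k[\Xi_k^T\Xi_k]\preceq\Sigma_2^2 .
\end{equation}
\end{assumption}

\noindent
Covariance bounds of this form are used for Shampoo in \cite{LDL}, and the first
of them suffices for \eqref{muonrate}. They imply the condition
$\E_k\|\Xi_k\|_*^2\le\sigma^2$ discussed in \cite{GT}. That weaker condition
alone does not allow dimension-free rates for any method \cite{HPS}. We also
allow the method to know the noise levels, up to a small error $\delta$.

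\begin{assumption}[Known noise levels]\label{as:known}
The method is given $S_1,S_2\succeq0$, each of trace at most $\sigma$. The noise
is a sum of adapted sequences $\Xi_k'+\Xi_k''$, where $\Xi'_k$ satisfies
\eqref{cov} with $S_1,S_2$ in place of $\Sigma_1,\Sigma_2$, and
$\E_k\|\Xi''_k\|_*\le\delta$.
\end{assumption}

\subsection{The methods}

For the lower bound, we only need to know how a method behaves on diagonal
samples.

\begin{assumption}[Sign memory $m$ with tolerance $\theta$]\label{as:mem}
Suppose that $S_1=S_2$ is a multiple of the identity and that
$\tG_j=\diag(g_j)$ for $j\le k$. Let $\calS_j$ be the unordered list of singular
values of $\tG_j$. Then, for each $i$,
\begin{equation}\label{rule}
[X_{k+1}-X_k]_{ii}=-\phi_{k,i}\big([g_0]_i,\ldots,[g_k]_i\,;\,
\calS_0,\ldots,\calS_k\big),
\end{equation}
where $\phi_{k,i}$ is a deterministic function that is odd in the vector
$([g_0]_i,\ldots,[g_k]_i)$. Its value changes by at most $\theta$ when the signs
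of any set of arguments $[g_j]_i$ with $j\le k-m$ are reversed.
\end{assumption}

\noindent
The functions $\phi_{k,i}$ are otherwise arbitrary. They may depend on anything
known before the run, such as $n$, $L$, $\Delta$, $\sigma$, $\eps$, $S_1$ and
the number of iterations. For example, diagonal AdaGrad has
$\phi_{k,i}=\eta[g_k]_i/(\varsigma+\sum_{j\le k}[g_j]_i^2)^{1/2}$, for which
$m=1$ and $\theta=0$. The tolerance serves to include momentum, which forgets
old signs geometrically rather than exactly.

\section{The lower bound}\label{sec:lower}

We first explain where the exponent comes from, taking $m=1$ and
$b\approx\sigma/\eps$. In units of the noise level, a gradient component of size
$1/b$ can be carried by a slight bias in the signs of frequent samples of size
one. It can also be carried by samples of size $b$ that occur with probability
$b^{-2}$. The magnitudes do not reveal which is the case. To gain $\eta\eps/b$
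per iteration in both cases, a method must answer small samples with steps of
size $\eta$ and large ones with steps of size $\eta b$.

Suitable inputs on a negligible set of coordinates then move the iterate by
about $\eta(t+b)$ over any $t$ iterations. Between two points, a smooth function
can rise by about $L$ times their squared distance without this showing in its
gradient at either point. Here this allows a hidden rise of $L\eta^2b$ per
iteration. The rise cancels the gain unless $\eta\lesssim\eps/(Lb^2)$, and with
such a stepsize $L\Delta b^3/\eps^2$ iterations are needed.

\subsection{Progress along one coordinate}

For a symmetric function $\rho\ge0$ on $\{0,\ldots,T\}^2$, define
\[
D_\rho(k)=\min\Big\{\sum_{l=1}^p\rho(k_{l-1},k_l)^2\;:\;
p\ge0,\ k_0=0,\ k_p=k,\ k_l\in\{0,\ldots,T\}\Big\}.
\]
The path $(k_l)$ need not be increasing. The minimum is attained with distinct
vertices, hence with $p\le T$, and $|D_\rho(j)-D_\rho(k)|\le\rho(j,k)^2$. Our
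first lemma bounds the average motion of a coordinate by the largest motion that
can be forced on it.

\begin{lemma}\label{lem:drift}
Let $2\le a<b$, $a^2\ge m$ and $T\ge b^2$. For
$g=(g_0,\ldots,g_{T-1})\in\{0,\pm a,\pm b\}^T$, let $F_k(g)=\sum_{j<k}\phi_j(g)$.
Suppose that each $\phi_j$ is odd, depends only on $g_0,\ldots,g_j$, and does
not depend on the signs of the $g_t$ with $t\le j-m$. Suppose also that
$|F_k(g)-F_j(g)|\le\rho(j,k)$ for all $j$, $k$ and $g$. Then there is a law for
$g$ with independent components such that
\[
\Prob(|g_t|=a)=a^{-2},\qquad \Prob(|g_t|=b)=b^{-2},\qquad \E[g_t]=1/b,
\]
and, for all $k\le T$,
\begin{equation}\label{drift}
|\E F_k|\le\Theta\sqrt{T\,D_\rho(k)},\qquad\text{where}\quad
\Theta=\sqrt{\frac{a(4+\log T)}{b^3}}+\frac{4m}{b^2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Choice of the law.} Write $g_t=s_tr_t$, where the magnitudes
$r=(r_t)$ are independent with the stated distribution and $s_t\in\{\pm1\}$. For
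each $t$ we shall select $c_t\in\{a,b\}$. Given $r$, the signs are independent,
and $s_t$ has mean $c_t/b$ if $r_t=c_t$ and mean zero otherwise. Either
selection gives $\E[g_t]=1/b$.

Let $\E^t$ refer to the law in which $s_0,\ldots,s_{t-1}$ are as just described
and the later signs have mean zero. Let $\partial_tF$ be half the difference
between the values of $F$ at $s_t=1$ and $s_t=-1$. For $c\in\{a,b\}$ set
\[
R_t(k,r)=\E^t[\partial_tF_k\mid r],\qquad
e_t^c(k)=\frac cb\,\E\big[\one_{\{r_t=c\}}R_t(k,r)\big].
\]
These quantities involve $c_0,\ldots,c_{t-1}$ only. We can therefore select the
$c_t$ in turn, each minimizing $|e_t^c(T)|$ over $c$. Put $e_t=e_t^{c_t}$ and
$\gamma_t=|e_t(T)|$. Oddness gives $\E^0F_k=0$, and
$\E^{t+1}F_k-\E^tF_k=e_t(k)$. With $\bar t=\min[t+m,T]$, we have
\begin{equation}\label{efacts}
e_t^c(k)=0\ \ (k\le t),\qquad e_t^c(k)=e_t^c(T)\ \ (k\ge\bar t),\qquad
|e_t^c(k)-e_t^c(j)|\le\frac{\rho(j,k)}{cb}.
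\end{equation}
In particular, $\E F_k=\sum_{t<k}e_t(k)$.

\emph{One pair of times.} Say that $(j,k)$ \emph{spans} $t$ if $\min[j,k]\le t$
and $\max[j,k]\ge\bar t$. We claim that, if $(j,k)$ spans every element of a set
$I$, then
\begin{equation}\label{pair}
\sum_{t\in I}\gamma_t
\le\min\left[\frac{|I|}{b^2},\frac{a(4+\log T)}b\right]\rho(j,k)
\le\sqrt{\frac{a(4+\log T)|I|}{b^3}}\;\rho(j,k).
\end{equation}
The first term in the minimum follows from $\gamma_t\le|e_t^b(T)|$ and
\eqref{efacts}. For the second, assume that $j<k$ and fix $r$. Let $M(r)$ be the
largest number of indices $t$ with $r_t=a$ among any $2m-1$ consecutive
integers. Colouring $\{t\in I:r_t=a\}$ cyclically splits this set into at most
$M(r)$ classes, within which any two elements differ by at least $2m-1$.

Let $C$ be one class. No $\phi_l$ depends on two of the signs $(s_t)_{t\in C}$.
Thus $F_k-F_j$ is an affine function of these signs, with coefficients
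$\partial_tF_T$. The coefficient $\partial_tF_T$ involves only the signs
$s_{t'}$ with $0<|t'-t|<m$, and these index sets are disjoint from each other
and from $C$. We may thus average over the signs outside $C$ with a product law
that agrees with $\E^t[\,\cdot\mid r]$ on the index set of each $t\in C$. The
result is an affine function with coefficients $R_t(T,r)$ whose modulus is at
most $\rho(j,k)$ on $\{\pm1\}^C$. Hence $\sum_{t\in C}|R_t(T,r)|\le\rho(j,k)$.
Summing over classes and averaging over $r$ gives
\[
\sum_{t\in I}\gamma_t\le\sum_{t\in I}|e_t^a(T)|\le\frac ab\,\E[M]\,\rho(j,k).
\]
Since $\E[e^M]\le T(1+(e-1)a^{-2})^{2m}\le Te^4$, Jensen's inequality yields
$\E[M]\le4+\log T$, and \eqref{pair} follows.

\emph{Summation along a path.} Fix $k$ and a path with distinct vertices that
attains $D=D_\rho(k)$. Let $\rho_l=\rho(k_{l-1},k_l)$, and let $\omega_t$ be the
sum of the $\rho_l$ over the links that have an endpoint in the open interval
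$(t,\bar t)$. There are at most $2m$ such links, and each link is counted for at
most $2m$ values of $t$. Therefore
\begin{equation}\label{omega}
\omega_t\le\sqrt{2mD}\qquad\text{and}\qquad\sum_t\omega_t\le2m\sqrt{TD}.
\end{equation}
Let $t<k$. If no link spans $t$, then $e_t^c$ changes only along the links
counted in $\omega_t$, and so $|e_t^c(k)|\le\omega_t/(cb)$ for both values of
$c$. This gives $|e_t(k)|=\gamma_t\le\omega_t/b^2$ if $\bar t\le k$, and
$|e_t(k)|\le\omega_t/(ab)$ otherwise. Suppose next that some link spans $t$. If
$\bar t\le k$, then $|e_t(k)|=\gamma_t$. If not, comparing $k$ with the last
vertex of the path outside $(t,\bar t)$ gives
$|e_t(k)|\le\gamma_t+\omega_t/(ab)$. Altogether,
\[
|\E F_k|\le\sum_{t\text{ spanned}}\gamma_t+\frac1{b^2}\sum_t\omega_t
+\frac1{ab}\sum_{t:\ t<k<\bar t}\omega_t .
\]
Assign each spanned $t$ to one link that spans it. By \eqref{pair} and the
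Cauchy--Schwarz inequality, the first sum is at most
$(a(4+\log T)TD/b^3)^{1/2}$. The last sum has fewer than $m$ terms. Thus
\eqref{omega}, $a\ge\sqrt m$ and $\sqrt T\ge b$ bound the two remaining
contributions by $(2+\sqrt2)m\sqrt{TD}/b^2$, which proves \eqref{drift}.
\end{proof}

\subsection{Interpolation in the maximum norm}

Building the objective around a prescribed sequence of iterates is a classical
way of obtaining slow examples \cite{CGT,DS}. We need to do so in the maximum
norm, for an arbitrary configuration of points. Shepard's inverse-distance
weights \cite{Shep} achieve this when their exponent is logarithmic.

\begin{lemma}\label{lem:interp}
Let $y_0,\ldots,y_T\in\R^d$ and $u_0,\ldots,u_T\in\R$ satisfy
\[
|u_j-u_k|\le\min\big[\lambda\|y_j-y_k\|_\infty^2,\ \kappa\|y_j-y_k\|_\infty\big]
\quad\text{for all }j,k.
\]
Let $q\ge2$ be even, with $2^q\ge\max[d,T+1]$. Then there is a continuously
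differentiable $u:\R^d\to\R$ such that $u(y_k)=u_k$ and $\nabla u(y_k)=0$ for
all $k$, and, for all $y,y'$,
\[
\|\nabla u(y)\|_1\le16\,q\kappa,\qquad
\|\nabla u(y)-\nabla u(y')\|_1\le896\,q^2\lambda\,\|y-y'\|_\infty .
\]
\end{lemma}

\begin{proof}
Discard repeated points, which carry equal values, and note that
$\|\cdot\|_\infty\le\|\cdot\|_q\le2\|\cdot\|_\infty$. Away from the nodes $y_k$,
define
\[
r_k=\|y-y_k\|_q,\qquad \pi_k=\frac{r_k^{-q}}{\sum_jr_j^{-q}},\qquad
u(y)=\sum_k\pi_ku_k .
\]
Let $r=\min_kr_k$, and let $u_*$ be the value at a node attaining this minimum.
Primes denote derivatives along a direction of unit $q$-norm. H\"older's
inequality gives $|(r_k^q)'|\le qr_k^{q-1}$ and $0\le(r_k^q)''\le q^2r_k^{q-2}$.
Hence $\psi_k=-\log r_k^q$ satisfies $|\psi_k'|\le q/r$ and
$|\psi''_k|\le q^2/r^2$. With $v_k=\psi_k'-\sum_j\pi_j\psi_j'$, we have
\[
\pi_k'=\pi_kv_k,\qquad
\pi_k''=\pi_k\Big(v_k^2+\psi_k''-\sum_j\pi_j\psi_j''-\sum_j\pi_jv_j^2\Big),
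\]
so that $|\pi_k'|\le2q\pi_k/r$ and $|\pi_k''|\le7q^2\pi_k/r^2$.

The triangle inequality gives $|u_k-u_*|\le\min[4\lambda r_k^2,2\kappa r_k]$.
Moreover $\sum_k\pi_kr_k^q\le(T+1)r^q\le(2r)^q$, whence $\sum_k\pi_kr_k\le2r$
and $\sum_k\pi_kr_k^2\le4r^2$. Because the weights sum to one, it follows that
\[
|u-u_*|\le16\lambda r^2,\qquad |u'|\le\min[32q\lambda r,\,8q\kappa],\qquad
|u''|\le112\,q^2\lambda .
\]
Thus $u$ extends to a $C^1$ function with the required values and zero gradients
at the nodes, and $\|\nabla u\|_1\le16q\kappa$. If
$\|h\|_\infty,\|h'\|_\infty\le1$, then $|h^T\nabla^2u\,h|\le448q^2\lambda$ away
from the nodes, and $|h^T\nabla^2u\,h'|\le896q^2\lambda$ by polarization.
Integrating along segments concludes the proof.
\end{proof}

\subsection{A slow example for every method}

We can now assemble a problem on which the true gradient does not change at all.

\begin{theorem}\label{th:lower}
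There is an absolute constant $\kappa_{\rm low}>0$ with the following property.
Let $0<\delta\le\eps\le\min[\sigma/64,\sqrt{L\Delta}/2]$, and let the integers
$1\le m\le\sigma/\eps$ and $T\ge\sigma^2/\eps^2$ satisfy
\begin{equation}\label{Tcond}
T\log^3T\le\kappa_{\rm low}\,\frac{L\Delta\sigma^2}{\eps^4}\,
\min\left[\frac{\sigma}{\eps\sqrt m},\frac{\sigma^2}{\eps^2m^2}\right].
\end{equation}
Then there is a dimension $n=\calO(T^4\eps/\delta)$ such that, for every method
satisfying Assumption~\ref{as:mem} with $\theta\le T^{-2}\sqrt{\Delta/L}$, some
problem satisfying Assumptions~\ref{as:gap}--\ref{as:known} has
\[
\Prob\Big(\|G_k\|_*=\eps\ \text{ for all }k\in\{0,\ldots,T\}\Big)\ge\frac12 .
\]
In this problem, $f$ depends only on the diagonal of $X$, and the $\Xi_k$ are
independent diagonal matrices.
\end{theorem}

\begin{proof}
By translating $f$, we may take $X_0=0$. Let $a$ be the smallest power of two
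with $a\ge\max[2,\sqrt m]$, and $b$ the largest with $b\le\sigma/(2\eps)$. Then
$a\le2\sqrt m\le\sigma/(4\eps)<b$ and $b^2\le T/4$. Set
\[
P=\frac{T(T+1)}2,\quad N=\Big\lceil\frac{24T^3\eps}{\delta}\Big\rceil,\quad
n=Nb^2+3P,\quad w=\frac{\eps}{Nb},\quad S_1=S_2=\sqrt2\,wI .
\]
These data fix the functions $\phi_{k,i}$. Let $\calS$ be the list of length $n$
made of $Nb^2/a^2+P$ copies of $aw$, of $N+P$ copies of $bw$, and of zeros. For
$g\in\{0,\pm a,\pm b\}^T$, define
\[
F_{k,i}(g)=\sum_{j<k}\phi_{j,i}(wg_0,\ldots,wg_j;\calS,\ldots,\calS).
\]
We construct a \emph{nominal} input sequence $wg^{(i)}$ for each coordinate $i$.

\emph{Auxiliary coordinates.} Go through the $P$ pairs $0\le j<k\le T$. For each
pair, choose a coordinate $i$ not yet chosen and a sequence $g^{(i)}$ that
together maximize $|F_{k,i}(g^{(i)})-F_{j,i}(g^{(i)})|$. Call the chosen
coordinates \emph{markers}, and let $y_k\in\R^P$ collect their positions
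$-F_{k,i}(g^{(i)})$. By construction, every other coordinate $i$ satisfies
\begin{equation}\label{dominate}
|F_{k,i}(g)-F_{j,i}(g)|\le\rho(j,k):=\|y_k-y_j\|_\infty
\qquad\text{for all }j,k,g .
\end{equation}
Write $D_k=D_\rho(k)$. Attach two further coordinates to each marker, with
deterministic inputs such that the triple shows the magnitudes $0$, $aw$ and
$bw$, in some order, at every iteration. These $3P$ coordinates are called
\emph{auxiliary}, and the remaining $Nb^2$ are called \emph{main}.

\emph{Main coordinates.} For a main coordinate $i$, average each $\phi_{j,i}$
over all sign changes of its inputs of index at most $j-m$. The averaged
functions are odd and within $\theta$ of the original ones. By \eqref{dominate},
Lemma~\ref{lem:drift} applies to them with $\rho+T\theta$ in place of $\rho$.
Since $D_{\rho+T\theta}(k)^{1/2}\le D_k^{1/2}+T^{3/2}\theta$, it provides a law
for $g^{(i)}$ such that
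\begin{equation}\label{mean}
|\E F_{k,i}|\le\Theta\sqrt{TD_k}+(\Theta T^2+T)\theta .
\end{equation}
We couple these laws as follows. Split the main coordinates into $N$ groups of
size $b^2$. Independently for each group and iteration, a uniform random
permutation gives magnitude $bw$ to one coordinate, $aw$ to $b^2/a^2$
coordinates and zero to the rest. The signs are then drawn independently from
their conditional laws. At every iteration, the list of all nominal magnitudes
is $\calS$. Hence, on the nominal inputs, the diagonal $x_k$ of $X_k$ is given by
$[x_k]_i=-F_{k,i}(g^{(i)})$.

Let $\bar g\in\R^n$ equal $w/b$ on main coordinates and zero elsewhere, so that
$\|\bar g\|_1=\eps$. Then $-\bar g^Tx_k/\eps$ is the mean of $N$ independent
group averages, each of modulus at most $\rho(0,k)\le\sqrt{TD_k}$. By
Chebyshev's inequality, the probability that it exceeds its expectation by more
than $\sqrt{TD_k}/b^2$ for some $k\le T$ is at most $Tb^4/N\le1/4$. Put
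\[
V=\eps^2T(\Theta+b^{-2})^2,\qquad q=2\lceil\log_2(T+1)\rceil .
\]
Up to an absolute constant, $V$ is at most
$\eps^2T\log T\,\max[\sqrt m\,\eps^3/\sigma^3,\,m^2\eps^4/\sigma^4]$. For
$\kappa_{\rm low}$ small enough, \eqref{Tcond} therefore ensures that
\begin{equation}\label{Vsmall}
4608\,q^2V\le L\Delta .
\end{equation}
In particular, $\eps(\Theta T^2+T)\theta\le\Delta(T^{-1/2}+T^{-1})\le\Delta/4$.
Using \eqref{mean}, we conclude that, with probability at least $3/4$,
\begin{equation}\label{descentmax}
-\bar g^Tx_k\le\sqrt{VD_k}+\Delta/4\qquad\text{for all }k\le T .
\end{equation}

\emph{The objective.} Define $u_k=\Delta/4+(\Delta^2/16+VD_k)^{1/2}$. Since
$|D_j-D_k|\le\rho(j,k)^2$, Lemma~\ref{lem:interp} applies to $(y_k,u_k)$ with
$\lambda=2V/\Delta$ and $\kappa=\sqrt V$. Let $u$ be the resulting function. If
$x$ is the diagonal of $X$ and $y$ is its marker part, set
\[
f(X)=\chi\big(u(y)+\bar g^Tx\big),\qquad
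\chi(z)=\begin{cases}z&\text{if }z\ge0,\\
z+z^2/(2\Delta)&\text{if }-\Delta\le z\le0,\\
-\Delta/2&\text{if }z\le-\Delta.\end{cases}
\]
As $f(0)=\Delta/2$, Assumption~\ref{as:gap} holds. The derivative $\chi'$ lies
in $[0,1]$ and has Lipschitz constant $1/\Delta$. The gradient with respect to
$x$ thus has Lipschitz constant, from $\ell_\infty$ to $\ell_1$, at most
\[
\frac{1792\,q^2V}{\Delta}+\frac{(16q\sqrt V+\eps)^2}{\Delta}
\le\frac{2304\,q^2V+2\eps^2}{\Delta}\le L,
\]
where we used \eqref{Vsmall}. Assumption~\ref{as:smooth} follows because $G(X)$
is diagonal and $\|x\|_\infty\le\|X\|$. Whenever \eqref{descentmax} holds, we
have $u(y_k)+\bar g^Tx_k\ge0$ and $\nabla u(y_k)=0$. The gradient at every
nominal iterate is then $\diag(\bar g)$.

\emph{The oracle.} Let $\Xi_k$ be diagonal, and zero for $k\ge T$. For $k<T$ and
a main coordinate $i$, set $[\Xi_k]_{ii}=wg_k^{(i)}-w/b$. On the auxiliary
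coordinates, set $[\Xi_k]_{ii}=\nu_kwg_k^{(i)}$. Here the $\nu_k$ are
independent of each other and of everything else, equal to $1-4T$ with
probability $1/(4T)$ and to one otherwise. All entries have mean zero. Their
standard deviations are at most $\sqrt2w$ on main coordinates and $2\sqrt T\,bw$
on auxiliary ones. These two families of bounds sum to
$\sqrt2\,b\eps\le\sigma/\sqrt2$ and to at most $6T^{5/2}\eps/N\le\delta/4$,
respectively. Assumption~\ref{as:var} therefore holds. So does
Assumption~\ref{as:known}, with $\Xi'_k$ and $\Xi''_k$ the main and auxiliary
parts of $\Xi_k$.

With probability at least $1/2$, \eqref{descentmax} holds and $\nu_k=1$ for all
$k<T$. On this event, induction on $k$ shows that the method receives the
nominal inputs and that $G_k=\diag(\bar g)$ for all $k\le T$.
\end{proof}

\section{A momentum-free method attaining the bound}\label{sec:upper}

The lower bound suggests what an optimal method must do. It must respond almost
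linearly to a single sample of relative size up to $b\approx\sigma/\eps$. Yet
$b$ consecutive steps must not move it much further than one such sample does.
We obtain both properties by accumulating absolute values rather than squares,
and by preconditioning with the derivative of the matrix logarithm.

We first split the variable into blocks with uniform noise level. After
orthogonal changes of basis, $S_1$ and $S_2$ are diagonal. Round each diagonal
entry up to the nearest number $2^j\sigma/n$ with integer $j\ge0$. The traces
are now at most $3\sigma$, and at most $J=1+\lceil\log_2n\rceil$ levels occur.
Grouping rows by their level in $S_1$ and columns by their level in $S_2$
partitions any matrix $X$ into at most $J\times J$ blocks $X_\alpha$. Let
$s_\alpha$ be the larger of the two levels of block $\alpha$, and $r_\alpha$ the
smaller of its two dimensions. Then
\begin{equation}\label{blocks}
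\sum_\alpha r_\alpha s_\alpha\le6J\sigma,\qquad
\|X\|\le J\max_\alpha\|X_\alpha\|,\qquad
\|X\|_*\le\sum_\alpha\|X_\alpha\|_*\le J\|X\|_* .
\end{equation}
Indeed, $r_\alpha s_\alpha$ is at most the sum of the levels of the rows and
columns of the block, and the last inequality is dual to the second.

\begin{center}\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 4.1: \algname}\\[1ex]
Given: $X_0$, the blocks and their levels $s_\alpha$, an integer $b\ge32$ and
$\eta>0$.\\
Set $\ell=2\log b$ and $K=1+4\log(4nb^2)$.\\[1ex]
For $k=0,1,\ldots$, draw $\tG_k$ and do the following on each block $\alpha$.
\begin{enumerate}
\item If $k$ is a multiple of $2b$, set $A=KI$ and $B=KI$.
\hfill{\small[new cycle]}
\item From the singular value decomposition $\tG_{k,\alpha}=UWV^T$, compute\\
$Z=U\arctan\big(W/(bs_\alpha)\big)V^T$. \hfill{\small[soft normalization]}
\item If $(k\bmod 2b)<b$, set $X_{k+1,\alpha}=X_{k,\alpha}$. Otherwise set
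\hfill{\small[preconditioned step]}
\[
X_{k+1,\alpha}=X_{k,\alpha}-\eta\left(\int_0^\infty
(A+\tau I)^{-1}Z(B+\tau I)^{-1}\,d\tau+\frac{\ell+1}b\,Z\right).
\]
\item Add $(ZZ^T)^{1/2}$ to $A$ and $(Z^TZ)^{1/2}$ to $B$.
\hfill{\small[preconditioner update]}
\end{enumerate}}}\end{center}

\noindent
Each block has its own $A$ and $B$. In their eigenbases, the integral divides
each entry of $Z$ by the logarithmic mean of the two corresponding eigenvalues.
Past samples enter only through $\tG_{j,\alpha}\tG_{j,\alpha}^T$ and
$\tG_{j,\alpha}^T\tG_{j,\alpha}$. In the situation of Assumption~\ref{as:mem}
there is one block, $A=B$ is diagonal, and the assumption holds with $m=1$ and
$\theta=0$.

Smooth substitutes for the sign have been used before, for instance in
\cite{Soft}. Differences of matrix logarithms also serve in \cite{XWWL} to
control quadratic accumulators.

\subsection{Matrix inequalities}

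All matrices in this subsection are real symmetric, except for the complex
resolvents in the second proof. For $\Lambda\succ0$, let
\[
\calP_\Lambda(X)=\int_0^\infty(\Lambda+\tau I)^{-1}X(\Lambda+\tau I)^{-1}\,d\tau .
\]
This linear map is self-adjoint and preserves the L\"owner order.

\begin{lemma}\label{lem:log}
Let $\Lambda\succ0$.
\begin{enumerate}
\item[(i)] If $\pm X\preceq c\Lambda$, then $\|\calP_\Lambda(X)\|\le c$.
\item[(ii)] If $0\preceq X\preceq\Lambda$, then
$\calP_\Lambda(X)\preceq2\big(\log(\Lambda+X)-\log\Lambda\big)$.
\item[(iii)] For all $X$ and $U$,
$\ip{X,\calP_\Lambda(X)}\ge2\ip{X,U}-\tr(\Lambda U^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\calP_\Lambda(\Lambda)=I$. For (ii), let
$R=(\Lambda+\tau I)^{-1/2}$ and $W=RXR$, so that $0\preceq W\preceq I$. Then
\[
(\Lambda+\tau I)^{-1}-(\Lambda+X+\tau I)^{-1}
=R\big(I-(I+W)^{-1}\big)R\succeq\tfrac12RWR,
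\]
and we integrate over $\tau>0$. For (iii), work in an eigenbasis of $\Lambda$,
with eigenvalues $\lambda_i$. Then $[\calP_\Lambda(X)]_{ij}=X_{ij}/m_{ij}$,
where the logarithmic mean $m_{ij}$ is at most $(\lambda_i+\lambda_j)/2$. Sum
the inequalities $X_{ij}^2/m_{ij}\ge2X_{ij}U_{ij}-m_{ij}U_{ij}^2$.
\end{proof}

\begin{lemma}\label{lem:atan}
For all $X$ and $Y$, $\|\arctan X-\arctan Y\|_*\le\|X-Y\|_*$. Moreover, let $G$
be fixed, and let $\Xi$ be random with $\E[\Xi]=0$ and $\E[\Xi^2]\preceq s^2I$.
Then $H=\arctan(G+\Xi)-\arctan G$ satisfies
\begin{equation}\label{H}
\E[H^2]\preceq s^2I\qquad\text{and}\qquad\|\E H\|\le s^2/2,
\end{equation}
and, for any random matrix $E$,
\begin{equation}\label{soft}
\E\ip{G,\arctan(G+\Xi+E)}\ge\|G-\arctan G\|_*-\tfrac12s^2\|G\|_*-\pi\,\E\|E\|_* .
\end{equation}
\end{lemma}

\begin{proof}
We have $\arctan X=\int_1^\infty\mathrm{Re}\,(X+\mathrm i\tau I)^{-1}d\tau$, and
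each resolvent has norm at most $1/\tau$. The first claim follows from the
resolvent identity. With $R=(G+\mathrm i\tau I)^{-1}$ and
$R'=(G+\Xi+\mathrm i\tau I)^{-1}$, that identity reads
\[
R'-R=-R'\Xi R=-R\Xi R+R\Xi R'\Xi R .
\]
For a real unit vector $v$, $\E\|\Xi Rv\|_2^2\le s^2\tau^{-2}$. Hence
$\E\|(R'-R)v\|_2^2\le s^2\tau^{-4}$ and $|v^T\E[R'-R]v|\le s^2\tau^{-3}$.
Integrating over $\tau\ge1$, with Minkowski's inequality for the first bound,
gives \eqref{H}.

Now let $\varphi(x)=\int_0^x\arctan$. The function $\Phi(X)=\tr\varphi(X)$ is
convex, has gradient $\arctan X$, and has Lipschitz constant $\pi/2$ in the
nuclear norm. Thus
\[
\ip{G,\arctan(G+\Xi+E)}\ge\Phi(G+\Xi+E)-\Phi(\Xi+E)
\ge\int_0^1\ip{G,\arctan(tG+\Xi)}\,dt-\pi\|E\|_* .
\]
By \eqref{H} applied to $tG$, the integral has expectation at least
$\Phi(G)-\frac12s^2\|G\|_*$. Finally $\varphi(x)\ge|x-\arctan x|$, because
$\arctan x\ge x^2/(1+x^2)$ for $x\ge0$.
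\end{proof}

\subsection{Descent over one cycle and global rate of convergence}

The next lemma uses the matrix Freedman inequality \cite[Theorem~1.2]{Tropp} in
the following form. If $\zeta_k$ are symmetric martingale differences of order
$d$ such that $\|\zeta_k\|\le c$ and $\sum_k\E_k[\zeta_k^2]\preceq vI$ almost
surely, then
\begin{equation}\label{freedman}
\Prob\Big(\big\|\textstyle\sum_k\zeta_k\big\|\ge x\Big)
\le2d\,\exp\Big(-\dfrac{x^2}{2(v+cx/3)}\Big).
\end{equation}

\begin{lemma}\label{lem:cycle}
Consider one block, with parameters $r$ and $s$, during one cycle, whose
iterations we number $1,\ldots,2b$. Suppose that its samples are $G+\Xi_k+E_k$,
where $G$ is fixed, $\Xi_k$ and $E_k$ are adapted, $\E_k[\Xi_k]=0$,
$\E_k[\Xi_k\Xi_k^T]\preceq s^2I$ and $\E_k[\Xi_k^T\Xi_k]\preceq s^2I$. Then the
block stays within spectral distance $3\ell\eta$ of its initial value, and its
total displacement $-\eta Y$ satisfies
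\begin{equation}\label{cycle}
\E\ip{G,Y}\ge\frac{\|G\|_*}b-\frac{8Krs}{b^2}-5\ell\,\bar e,
\qquad\text{where}\quad\bar e=\frac1b\sum_{k=1}^{2b}\E\|E_k\|_* .
\end{equation}
\end{lemma}

\begin{proof}
Replace each rectangular matrix $M$ by
$\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$, the pair $(A,B)$
by $\Lambda=\diag(A,B)$, and $r$ by $2r$. This preserves spectral norms and
doubles both sides of \eqref{cycle}. We may thus assume that all matrices are
symmetric of order at most $2n$, and that $G$ has rank at most $r$. By
homogeneity we may also assume that $s=1/b$. Then
$Z_k=\arctan(G+\Xi_k+E_k)$, $\Lambda_k=KI+\sum_{j\le k}|Z_j|$ and $Y=Y'+Y''$,
where
\[
Y'=\sum_{k=b+1}^{2b}\calP_k(Z_k),\qquad
Y''=\frac{\ell+1}b\sum_{k=b+1}^{2b}Z_k,\qquad
\calP_k=\calP_{\Lambda_{k-1}} .
\]

\emph{Length of the path.} We have
$\pm Z_k\preceq|Z_k|\preceq\frac\pi2I\preceq\Lambda_{k-1}$. By
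Lemma~\ref{lem:log}(ii) and telescoping, each partial sum of $Y'$ has norm at
most $2\log(1+\pi b/K)\le\ell$. Each partial sum of $Y''$ has norm at most
$(\ell+1)\pi/2\le2\ell$. This proves the first claim.

\emph{First half of the cycle.} Let $\hG=\arctan G$ and
$H_k=\arctan(G+\Xi_k)-\hG$. Write
\[
Z_k=\hG+H_k+\widehat E_k,\qquad \beta_k=\E_k[H_k],\qquad\zeta_k=H_k-\beta_k .
\]
Lemma~\ref{lem:atan} gives $\|\widehat E_k\|_*\le\|E_k\|_*$,
$\|\beta_k\|\le1/(2b^2)$ and $\E_k[\zeta_k^2]\preceq\E_k[H_k^2]\preceq b^{-2}I$.
Also $\|\zeta_k\|\le\pi$. Define
\[
G'=\hG+\frac1b\sum_{k\le b}\widehat E_k,\qquad
\calE=\Big\{\big\|\textstyle\sum_{k\le b}\zeta_k\big\|\le K-1\Big\}.
\]
Both are determined by the first $b$ iterations, and
$\E\|G'-\hG\|_*\le\bar e$. By \eqref{freedman}, $\calE$ fails with probability
at most $4ne^{-(K-1)/4}=b^{-2}$. Since $bG'=\sum_{k\le b}(Z_k-\beta_k-\zeta_k)$,
we have $\pm bG'\preceq\Lambda_b$ on $\calE$. Lemma~\ref{lem:log}(i) then shows
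that, on $\calE$ and for $k>b$,
\[
\|\calP_k(G')\|\le\frac1b\qquad\text{and}\qquad
\|\calP_k(\beta_k)\|\le\frac1{2b^2}.
\]

\emph{Second half of the cycle.} For $k>b$, substitute
$Z_k=G'+(\hG-G'+\widehat E_k)+\beta_k+\zeta_k$ in $Y'$. The terms in $\zeta_k$
have mean zero because $\calP_k$ is known before the $k$-th draw. Hence
\begin{equation}\label{second}
\E\big[\one_\calE\ip{G',Y'}\big]
\ge\sum_{k>b}\E\big[\one_\calE\ip{G',\calP_k(G')}\big]
-\bar e-\frac{\|G\|_*+\bar e}{2b}.
\end{equation}
Let $\Pi$ be the orthogonal projector onto the range of $G$. We have
$\tr(\Pi|Z_k|)\le\|Z_k\Pi\|_*$ and
$\E\|H_k\Pi\|_*\le(r\,\E\tr(\Pi H_k^2))^{1/2}\le rs$. Therefore
\[
\E\tr(\Pi\Lambda_{2b})\le b\big((K+2)rs+2\|\hG\|_*+\bar e\big).
\]
Apply Lemma~\ref{lem:log}(iii) with $U=(t/b)\sign(G)$ and $t=2/b\le1/4$. As
$\Prob(\calE)\ge3/4$, the sum in \eqref{second} is at least
\[
\tfrac32t\|\hG\|_*-2t\bar e-t^2\big((K+2)rs+2\|\hG\|_*+\bar e\big)
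\ge t\|\hG\|_*-2Kt^2rs-\tfrac9{16}\bar e .
\]
We now use $\|Y'\|\le\ell$ to replace $G'$ by $G$ on $\calE$, and to bound the
contribution of the complement of $\calE$. This gives
\[
\E\ip{G,Y'}\ge t\|\hG\|_*-2Kt^2rs-(\ell+2)\bar e-\ell\|G-\hG\|_*
-\Big(\frac1{2b}+\frac\ell{b^2}\Big)\|G\|_* .
\]
On the other hand, \eqref{soft} yields
\[
\E\ip{G,Y''}\ge(\ell+1)\Big(\|G-\hG\|_*-\frac{\|G\|_*}{2b^2}-\pi\bar e\Big).
\]
Add these two inequalities and use $t\|\hG\|_*+\|G-\hG\|_*\ge t\|G\|_*$. Since
$b\ge32$, we have $3\ell+1\le b$ and $\ell+2+\pi(\ell+1)\le5\ell$, and
\eqref{cycle} follows.
\end{proof}

\noindent
It remains to sum over blocks and cycles. Smoothness is applied once per cycle,
rather than once per step.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:gap}, \ref{as:smooth} and \ref{as:known} hold,
and that \algname\ is run for $Q$ cycles with $\eta=\sqrt{\Delta/(LQ)}/(6\ell J)$.
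Then
\begin{equation}\label{rate}
\frac1Q\sum_{j=0}^{Q-1}\E\|G_{2bj}\|_*
\le12\,b\ell J\sqrt{\frac{L\Delta}Q}+\frac{48JK\sigma}b+10\,b\ell J\delta .
\end{equation}
In particular, let $\eps\le\min[\sigma,\sqrt{L\Delta}]$. Take the smallest
$b\ge32$ with $b\ge144JK\sigma/\eps$, and
$Q=\lceil(36b\ell J)^2L\Delta/\eps^2\rceil$. If $\delta\le\eps/(30b\ell J)$,
then the left-hand side of \eqref{rate} is at most $\eps$, and the number of
samples is
\[
2bQ=\calO\left(\frac{L\Delta\sigma^3}{\eps^5}\,
\log^{10}\frac{2n\sigma}{\eps}\right).
\]
\end{theorem}

\begin{proof}
Condition on the start of a cycle, at a point $X$, and let $X^+$ be its end
point. By the first claim of Lemma~\ref{lem:cycle} and \eqref{blocks}, all
iterates of the cycle are within distance $R=3\ell J\eta$ of $X$. Write
\[
\tG_k=G(X)+\Xi_k'+E_k,\qquad E_k=G_k-G(X)+\Xi''_k,
\]
so that $\E\|E_k\|_*\le LR+\delta$. Each block of $\Xi'_k$ satisfies the
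hypotheses of Lemma~\ref{lem:cycle} with $s=s_\alpha$. By \eqref{blocks}, the
quantities $\bar e$ of the blocks sum to at most $2J(LR+\delta)$. Summing
\eqref{cycle} over the blocks and using Assumption~\ref{as:smooth}, we obtain
\begin{align*}
\E f(X^+)&\le f(X)-\eta\left(\frac{\|G(X)\|_*}b-\frac{48JK\sigma}{b^2}
-10\ell J(LR+\delta)\right)+\frac{LR^2}2\\
&\le f(X)-\frac\eta b\left(\|G(X)\|_*-\frac{48JK\sigma}b-10b\ell J\delta
-36b\ell^2J^2L\eta\right).
\end{align*}
Taking full expectations, summing over cycles and using
Assumption~\ref{as:gap} gives \eqref{rate}. With the stated parameters, each of
its three terms is at most $\eps/3$. Finally, $J$, $K$ and $\ell$ are all
$\calO(\log(2n\sigma/\eps))$, and $b=\calO(JK\sigma/\eps)$.
\end{proof}

\noindent
A problem posed on $\R^n$ with the maximum norm and coordinate-wise variance
bounds is the special case where $f$ depends only on the diagonal of $X$ and the
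noise is diagonal. Both theorems therefore hold in that geometry as well.
Together, they determine the complexity.

\begin{corollary}\label{cor:sharp}
Fix $L$, $\Delta$ and $\sigma$, and let $\eps\to0$. Consider the problems
satisfying Assumptions~\ref{as:gap}--\ref{as:known} with $\delta=\eps^3$ and
$n\le\eps^{-p}$, for a fixed $p\ge23$. Consider the methods satisfying
Assumption~\ref{as:mem} with $\theta\le\eps^{11}$ and with $m$ bounded by a
fixed power of $\log(1/\eps)$. The least $T$ for which such a method guarantees
$\E[\min_{k\le T}\|G_k\|_*]\le\eps$ on all such problems is $\eps^{-5}$, up to
factors polylogarithmic in $1/\eps$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{th:upper}, whose condition on $\delta$
holds for small $\eps$. For the lower bound, apply Theorem~\ref{th:lower} with
accuracy $3\eps$ and the largest $T$ allowed by \eqref{Tcond}. This $T$ is
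$\calO(\eps^{-5})$, so that the conditions of the theorem hold for small $\eps$,
and $n=\calO(\eps^{-22})$.
\end{proof}

\section{Application to existing algorithms}\label{sec:appl}

We now check Assumption~\ref{as:mem} for some familiar methods. We fix a
coordinate $i$ and abbreviate $[g_j]_i$ to $g_j$.

\subsection{AdaNorm and adaptive Muon \cite{GT}}

Without momentum, these methods have
\[
\phi_{k,i}=\frac{\eta\,g_k}{\sqrt{\gamma_k}}\qquad\text{and}\qquad
\phi_{k,i}=\frac{\eta\,\|\tG_k\|_*}{\sqrt{\gamma_k}}\,\sign(g_k),
\]
respectively, where $\gamma_k$ accumulates squared Frobenius or nuclear norms.
These norms are functions of $\calS_0,\ldots,\calS_k$, and so $m=1$ and
$\theta=0$. The same holds if $\gamma_k$ is any iteration-dependent function of
these lists. It also holds if the exact normalization is replaced by
Newton--Schulz iterations, which act on $g_k/\|\tG_k\|_F$ as an odd polynomial.
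None of these changes can beat the exponent five.

\subsection{Diagonal AdaGrad, RMSProp and Shampoo \cite{DHS,TH,GKS}}

Consider a step $-P_k\tG_kQ_k$, where $P_k$ and $Q_k$ are obtained by applying
scalar functions to weighted sums of the matrices $\tG_j\tG_j^T$ and
$\tG_j^T\tG_j$ ($j\le k$), respectively. On diagonal samples, $\phi_{k,i}$ is
$g_k$ times a function of $g_0^2,\ldots,g_k^2$. Entrywise preconditioners have
the same form. Thus $m=1$ and $\theta=0$ for diagonal AdaGrad, RMSProp, and
one-sided or two-sided Shampoo, whatever the exponents, damping, averaging
weights and stepsize schedule.

\subsection{Adding momentum}

On diagonal samples, Adam \cite{KB}, and diagonal AdaGrad or standard Shampoo
with momentum $\mu$ and gradient-based accumulators, all satisfy
\[
\phi_{k,i}=\frac{\eta_k}{v_k}\sum_{j\le k}c_{k,j}\,g_j,\qquad
|c_{k,j}|\le\mu^{k-j},\qquad v_k^2\ge\sum_{j\le k}\beta^{k-j}g_j^2 .
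\]
Here $v_k$ depends on magnitudes only, $\beta\in(0,1]$, and normalizing factors
and bias corrections are absorbed in $\eta_k\in[0,\eta_{\max}]$. Suppose that
$\bar\mu=\mu/\sqrt\beta<1$. Reversing signs of index at most $k-m$ then changes
$\phi_{k,i}$ by at most
\[
\theta=\frac{2\eta_{\max}\,\bar\mu^{\,m}}{1-\bar\mu}.
\]
If $\eta_{\max}$ and $1/(1-\bar\mu)$ are at most polynomial in $1/\eps$, the
tolerance of Theorem~\ref{th:lower} is met with
$m=\calO(\log(1/\eps)/(1-\bar\mu))$. Up to logarithms, these methods therefore
need at least $\eps^{-5}$ samples when $\bar\mu$ is bounded away from one. They
also fall polynomially short of \eqref{muonrate} whenever $1-\bar\mu\ge\eps^c$
for a fixed $c<1$.

\section{Conclusions}\label{sec:concl}

Under bounded variance, in the spectral or the maximum norm, methods with short
sign memory have complexity $\eps^{-5}$ up to logarithms, whereas long momentum
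achieves $\eps^{-4}$. The stalling of momentum-free Muon noted in \cite{GT} can
thus be cured by a different normalization and preconditioner. Within our class,
however, no such cure recovers the rate that momentum provides.

The results have limits. Assumption~\ref{as:mem} does not cover randomized step
rules, weight decay, full AdaGrad on the vectorized variable, accumulators built
from the momentum, or Muon with momentum. The upper bound uses the problem
constants and approximate noise levels, and we do not know whether the exponent
five can be attained when these levels must be learned. Finally, sign memory of
order $\sigma/\eps$ is necessary for \eqref{muonrate}, up to logarithms, while
the known analyses average over $\sigma^2/\eps^2$ samples. The exact threshold
between these two values remains to be found.

\end{document}
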